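# EFFECTIVE SAMPLE SIZE AND SHARP RATE EXPONENTS IN PSEUDO-LIKELIHOOD DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The penalized pseudo-likelihood of Jeon and Lin (2006) fits log density ANOVA models using only univariate integrals. Gu, Jeon and Lin (2013) obtained its convergence rates for a fixed model, assuming that certain importance weights have finite variance and that the estimate stays uniformly within a bounded distance of the truth. We replace these assumptions by a bound on the reproducing kernel, let the model vary with $n$, and show that the rates hold with an explicit effective sample size in place of $n$. For cubic splines, under a large deviation condition on the weights and regularity conditions on a log density of exact smoothness $p\in(1,2]$, the smallest squared error over all $\lambda>0$ is $n^{-4p\kappa/(4p+1)+o_p(1)}$, where $n^{\kappa+o(1)}$ is the effective sample size. We calculate $\kappa$ in models of growing dimension and in a model with normal components. In the latter, a change of reference density can improve the rate by a power of $n$.

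*Key words and phrases:* Convergence rate, graphical models, importance weights, lower bound, Rényi divergence, smoothing spline.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $e^{\eta_0}\rho$ on a domain $\mathcal X$, where $\rho$ is a known density. Jeon and Lin (2006) estimate $\eta_0$ by the minimizer $\hat\eta_\lambda$ of

$$\frac1n\sum_{i=1}^n e^{-\eta(X_i)}+\int_{\mathcal X}\eta(x)\rho(x)dx+\frac\lambda2J(\eta)\tag{1.1}$$

in a reproducing kernel Hilbert space $\mathcal H$, with $J$ a quadratic roughness penalty. For a product density $\rho$ and a functional ANOVA model $\mathcal H$, no multivariate integration is needed.

Write $V(f)=\int f^2\rho$ and $w=e^{-\eta_0}$. Gu, Jeon and Lin (2013, Theorems 2 and 3 and Section 7.4) proved that

$$(V+\lambda J)(\hat\eta_\lambda-\eta_0)=O_p(\lambda^p+n^{-1}\lambda^{-1/r})\tag{1.2}$$

as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$. Here $r$ describes the growth of the eigenvalues of $J$, and $p\in[1,2]$ the smoothness of $\eta_0$. Their Assumptions A.3 and A.5 force $w(X)$ to have finite variance, and their A.4 postulates that $\hat\eta_\lambda-\eta_0$ is uniformly bounded. The model is held fixed.

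These restrictions matter in the intended applications. The variance of $w(X)$ can grow exponentially with the dimension. With $\rho$ the product of the marginals, it is already infinite for a bivariate normal density with correlation $1/2$.

This article gives a theory that covers such cases. Define the *effective sample size* $n_e$ by

$$n_e^{1/2}\,G(n_e^{1/2})=1,\qquad G(y)=\int_{\mathcal X}\min\{1,\,y\,w(x)/n\}\,\rho(x)dx.\tag{1.3}$$

Let $N$ bound the diagonal of the reproducing kernel of $V+\lambda J$, and let $b^2(\lambda)$ be the squared bias; these play the parts of $\lambda^{-1/r}$ and $\lambda^p$. Theorem 1 gives the rate $O_p(b^2(\lambda)+N/n_e)$ whenever $N$ times this rate tends to zero. No moment of $w$ is required, nothing is assumed about the estimate, and the model may change with $n$. Theorem 2 treats the estimate computed from a random subset of basis functions.

The main result, Theorem 3, shows that $n_e$ is the right quantity. It concerns cubic splines and an $\eta_0$ of exact smoothness $p\in(1,2]$ with bounded oscillation in one coordinate, and it assumes that $G$ obeys a large deviation limit (Assumptions B.2–B.4). Then $n_e=n^{\kappa+o(1)}$ and

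$$\inf_{\lambda>0}V(\hat\eta_\lambda-\eta_0)=n^{-4p\kappa/(4p+1)+o_p(1)}.\tag{1.4}$$

The infimum is taken for each sample, so no data-driven $\lambda$ improves the exponent. Renormalizing the estimate does not improve it either. If $\Lambda(t)=\lim\log\int w^t\rho/\log n$ is finite and differentiable near $[0,1]$ and $\Lambda'(0)<1$, then

$$\kappa=\max_{0\le t\le1}\frac{2\{t-\Lambda(t)\}}{1+t}.\tag{1.5}$$

Several lines of earlier work are related. Criterion (1.1) is a one-sample form of the variational density ratio estimator of Nguyen, Wainwright and Jordan (2010). For bounded $w$, assumptions such as A.4 can be removed by the localization of Marteau-Ferey, Ostrovskii, Bach and Rudi (2019), and the number of basis functions can be reduced as in Rudi, Camoriano and Rosasco (2015). We use both ideas. Liu, Fan, Shi and Guo (2026) estimate unbounded density ratios by a different method, and Mollenhauer, Mücke, Meunier and Gretton (2025) study kernel regression with heavy-tailed noise; both need a moment of order above two. Bach (2026) analyzes the variational estimator in a Gaussian linear model with fixed divergence. Lee, Pabbaraju, Sevekari and Risteski (2022) show that a related parametric method can have exponentially large asymptotic variance.

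For averages of weights, the threshold at the exponential of the Kullback-Leibler divergence is due to Chatterjee and Diaconis (2018). The transition behind (1.5) is that of sums of random exponentials (Ben Arous, Bogachev and Molchanov (2005)), which Biroli and Mézard (2024) found in kernel density estimates. Those statistics are linear in the empirical measure. The difficulty in (1.4) lies at small $\lambda$, where the linear approximation of $\hat\eta_\lambda$ is unavailable and the fit can suppress the large weights.

Section 2 sets up the notation and the basic inequalities. Upper bounds are derived in Section 3 and matching lower bounds in Section 4. Section 5 locates the sample size at which consistency is lost in sparse models. Examples are given in Section 6, and Section 7 discusses the scope of the results.

## 2. Preliminaries

The objects $\mathcal X,\rho,\mathcal H,J,\eta_0$ are nonrandom and may depend on $n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line. We write $P$ for the law of $X_i$, $\nu(f)$ for the integral of $f$ against a measure $\nu$, and "w.h.p." for "with probability tending to one." Put

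$$\tilde V(f)=V(f-\rho(f)),\qquad D=\rho(\log w)=\mathrm{KL}(\rho,P)\ge0 .$$

### 2.1. Reproducing kernel Hilbert spaces

The space $\mathcal H$ contains $\eta_0$ and the constants. The square seminorm $J$ has a finite dimensional null space $\mathcal N_J$ that includes the constants. With the norm $\|f\|_\lambda^2=(V+\lambda J)(f)$, $\mathcal H$ is a separable Hilbert space with a measurable reproducing kernel $K_\lambda(\cdot,\cdot)$. We write $K_\lambda(x)=K_\lambda(x,x)$, so that $f^2(x)\le K_\lambda(x)\|f\|_\lambda^2$. The dual norms satisfy

$$\|\cdot\|_{\lambda,*}\le\|\cdot\|_{\mu,*}\le(\lambda/\mu)^{1/2}\|\cdot\|_{\lambda,*},\qquad\mu\le\lambda.\tag{2.1}$$

The bias is $b(\lambda)=\|\lambda J(\eta_0,\cdot)\|_{\lambda,*}$. It is nondecreasing by (2.1), and $b^2(\lambda)\le\lambda J(\eta_0)$. If $J$ has eigenvalues $\tau_j$ with respect to $V$, and $\eta_0$ has coefficients $\eta_{0,j}$ in the eigenbasis, then

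$$b^2(\lambda)=\sum_j\frac{(\lambda\tau_j)^2\eta_{0,j}^2}{1+\lambda\tau_j}\le\lambda^p\sum_j\tau_j^p\eta_{0,j}^2,\qquad1\le p\le2.\tag{2.2}$$

### 2.2. Tensor-product cubic splines

By a *spline model* we mean the following. The domain is $[0,1]^d$, and $\rho$ is a product of densities $\rho_j$ lying between fixed positive constants. The space $\mathcal H$ consists of the tensor-product cubic splines $f=f_\emptyset+\sum f_j+\sum f_{jk}$ with all main effects and any chosen set of two-way interactions, $T$ terms in all. The construction is that of Gu, Jeon and Lin (2013, Section 2.1), with the weights $\theta$ between fixed positive constants.

Let $W$ be the Sobolev space of order two on $[0,1]$. The penalty is additive over terms, and $J(f_j)\asymp\int(f_j'')^2$. Each $f_{jk}$ is a multiple of $(x_j-\frac12)(x_k-\frac12)$ plus a function whose square norm in $W\otimes W$ is of the order of $J(f_{jk})$.

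**Lemma 1.** *In a spline model, $\sup_xK_\lambda(x)\le CT\lambda^{-1/4}\log(e/\lambda)$ for $\lambda\le1$. If changing any one coordinate changes $\eta_0$ by at most a constant $\beta$, then also $P(f^2)\ge cT^{-4}V(f)$ on $\mathcal H$.*

**Proof.** Reflection and a smooth cutoff extend functions on $[0,1]$ to a circle, boundedly in both $L_2$ and $W$. The tensor square of this map does the same on $[0,1]^2$. Apply the Cauchy-Schwarz inequality to the Fourier series of the extension, and use $\sum_{a,a'\ge1}\{1+\lambda(aa')^4\}^{-1}\le C\lambda^{-1/4}\log(e/\lambda)$. For $u$ in $W$ or $W\otimes W$, with $\|u\|$ the norm of that space, this gives

$$\|u\|_\infty^2\le C\lambda^{-1/4}\log(e/\lambda)\{V(u)+\lambda\|u\|^2\}.\tag{2.3}$$

Let $\bar f_\emptyset,\bar f_j,\bar f_{jk}$ be the ANOVA terms of $f$ with respect to $\rho$; they are $V$-orthogonal. The term $\bar f_{jk}$ is $f_{jk}$ centered in both variables. The centered bilinear function has $V$-norm bounded below, so $\|\bar f_{jk}\|^2\le C\{V(\bar f_{jk})+J(f_{jk})\}$.

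Next, $\bar f_j''=f_j''+\sum_k\int\partial_j^2f_{jk}\,\rho_k\,dx_k$. Hence $\int(\bar f_j'')^2\le CT_jJ_j$, where $T_j$ counts the terms involving $x_j$ and $J_j$ is the sum of their penalties. We have $\sum T_j\le2T$ and $\sum J_j\le2J(f)$. Applying (2.3) to each term and summing by Cauchy-Schwarz proves the first claim.

Under $P$, the marginal density of any one or two coordinates, and their conditional density given the rest, are within factors $e^{\pm2\beta}$ of those under $\rho$. Conditioning on all but $x_j,x_k$ therefore gives $V(\bar f_{jk})\le CP(f^2)$. It follows that $u=f-\sum\bar f_{jk}$ satisfies $P(u^2)\le CT^2P(f^2)$. In the same way $V(\bar f_j)\le CP(u^2)$, and then $\bar f_\emptyset^2\le Cd^2P(u^2)$. Summation gives the second claim. ∎

### 2.3. Effective sample size

The function $G$ in (1.3) is continuous and nondecreasing, and $G(y)/y$ is nonincreasing. In particular $n_e$ is well defined. From $\min(1,a)\le a^t$,

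$$n_e\ge\{n^t/\rho(w^t)\}^{2/(1+t)},\qquad0\le t\le1.\tag{2.4}$$

From $\min(1,a)\ge(1+1/a)^{-1}$, $\rho(1/w)=1$ and Jensen's inequality, $G(y)\ge y/(y+n)$. Hence $n_e\le3n$.

Put $w_i=w(X_i)$, and define the weighted empirical measure and its truncation by

$$\hat\rho=\sum_i\frac{w_i}n\,\delta_{X_i},\qquad\hat\rho^{(y)}=\sum_i\min\Big(\frac{w_i}n,\frac1y\Big)\delta_{X_i}.$$

Their means are $\rho$ and $\rho^{(y)}=\min\{1,n/(yw)\}\rho$. For a Hilbert space valued function $\Phi$ with $\|\Phi\|\le1$,

$$E(\hat\rho-\hat\rho^{(y)})(1)=(\rho-\rho^{(y)})(1)\le\rho(w>n/y)\le G(y),\tag{2.5}$$

$$E\|(\hat\rho^{(y)}-\rho^{(y)})(\Phi)\|^2\le nE\min(w_1/n,1/y)^2\le G(y)/y.\tag{2.6}$$

Taking $y=n_e^{1/2}$ yields

$$E\|(\hat\rho-\rho)(\Phi)\|\le3n_e^{-1/2}.\tag{2.7}$$

This balance of truncated moments is the one behind the $K$-function of Klass (1980).

## 3. Asymptotic Convergence

Fix a sequence $\lambda=\lambda_n$. The following condition holds trivially with $N=\sup_xK_\lambda(x)$ when that is finite, and it also admits unbounded kernels.

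**Assumption B.1** The numbers $N=N_\lambda\ge1$ satisfy $nP(K_\lambda>N)\to0$ and $\rho(K_\lambda I_{[K_\lambda>N]})\le Nn^{-1/2}$.

### 3.1. Linear approximation

**Lemma 2.** *Under B.1, for $1\le y=y_n\le n$,*

$$\|\hat\rho-\rho\|_{\lambda,*}^2=O_p(N/n_e),\qquad\sup_{\|f\|_\lambda\le1}|\hat\rho(f^2)-V(f)|=O_p(Nn_e^{-1/2}),$$

$$\|\hat\rho^{(y)}-\rho\|_{\lambda,*}^2=O_p\{(1+N/y)G(y)\}.$$

**Proof.** W.h.p. all observations lie in $U=\{K_\lambda\le N\}$. Let $\Phi(x)=N^{-1/2}K_\lambda(x,\cdot)I_U(x)$. Apply (2.7) to $\Phi$, and to $\Phi\otimes\Phi$ in the Hilbert-Schmidt norm. The integrals over $U^c$ contribute at most $\rho(K_\lambda^{1/2}I_{U^c})\le(N/n)^{1/2}$ and $Nn^{-1/2}$, respectively. Since $n_e\le3n$, the first two bounds follow.

In the same way, (2.6) and $1/n\le2G(y)/y$ give $\|\hat\rho^{(y)}-\rho^{(y)}\|_{\lambda,*}^2=O_p(NG(y)/y)$. Finally, $\{(\rho-\rho^{(y)})(f)\}^2\le G(y)V(f)$ by (2.5) and Cauchy-Schwarz. ∎

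Let $F_\lambda(h)$ be the value of (1.1) at $\eta_0+h$ minus its value at $\eta_0$. With $\psi(t)=e^{-t}-1+t$,

$$\begin{aligned}F_\lambda(h)&=\hat\rho(e^{-h}-1)+\rho(h)+\lambda J(\eta_0,h)+\tfrac\lambda2J(h)\\&=-\langle z,h\rangle_\lambda+\hat\rho(\psi(h))+\tfrac\lambda2J(h),\end{aligned}\tag{3.1}$$

where $z$ represents the functional $\hat\rho-\rho-\lambda J(\eta_0,\cdot)$. The function $\tilde\eta=\eta_0+z$ is the linear approximation of Gu, Jeon and Lin (2013), a device going back to Silverman (1982). By Lemma 2,

$$\|z\|_\lambda^2=O_p(b^2(\lambda)+N/n_e).\tag{3.2}$$

### 3.2. Approximation error

The next lemma is deterministic.

**Lemma 3.** *Let $0<\epsilon\le1/64$. Suppose that $\max_iK_\lambda(X_i)\le N$ and that $|\hat\rho(f^2)-V(f)|\le\epsilon\|f\|_\lambda^2$ on $\mathcal H$. Let $\mathcal H'$ be a closed subspace, $z'$ the point of $\mathcal H'-\eta_0$ nearest to $z$, and $\zeta=\|z'\|_\lambda$. If $2\zeta N^{1/2}\le\epsilon$, then (1.1) has a unique minimizer $\hat\eta'$ in $\mathcal H'$, and $\|\hat\eta'-\eta_0-z'\|_\lambda\le4\epsilon^{1/2}\zeta$.*

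**Proof.** If $\|h\|_\lambda\le\epsilon N^{-1/2}$, then $|h(X_i)|\le\epsilon$ for all $i$. As $|\psi(t)-t^2/2|\le|t|^3/3$ for $|t|\le\epsilon$,

$$\big|F_\lambda(h)-\tfrac12\|h-z\|_\lambda^2+\tfrac12\|z\|_\lambda^2\big|\le\epsilon\|h\|_\lambda^2 .$$

Suppose $\zeta>0$, and take $h\in\mathcal H'-\eta_0$ with $\|h-z'\|_\lambda=4\epsilon^{1/2}\zeta$. Then $\|h\|_\lambda\le2\zeta$, and the Pythagorean identity gives $F_\lambda(h)-F_\lambda(z')\ge8\epsilon\zeta^2-5\epsilon\zeta^2>0$. The continuous convex function $F_\lambda$ attains its minimum on the ball bounded by this sphere. That minimum is interior, and hence global in $\mathcal H'-\eta_0$.

If $\zeta=0$, the display shows that $h=0$ is a minimizer. In both cases $F_\lambda$ is strictly convex, because $\hat\rho(f^2)+\lambda J(f)\ge(1-\epsilon)\|f\|_\lambda^2$. ∎

Suppose that

$$N\{b^2(\lambda)+N/n_e\}\to0.\tag{3.3}$$

By Lemma 2 and (3.2), Lemma 3 applies w.h.p. with $\mathcal H'=\mathcal H$ and with $\epsilon\to0$ slowly enough. This proves the following.

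**Theorem 1.** *Under B.1 and (3.3), $\hat\eta_\lambda$ exists and is unique w.h.p., $\|\hat\eta_\lambda-\tilde\eta\|_\lambda=o_p(\|\tilde\eta-\eta_0\|_\lambda)$, and*

$$(V+\lambda J)(\hat\eta_\lambda-\eta_0)=O_p(b^2(\lambda)+N/n_e).$$

### 3.3. Semiparametric approximation

Write $\mathcal H=\mathcal N_J\oplus\mathcal H_J$, and let $R_J$ be the reproducing kernel of $(\mathcal H_J,J)$. In practice (1.1) is minimized in $\mathcal H^*=\mathcal N_J\oplus\operatorname{span}\{R_J(Z_j,\cdot),\,j\le q\}$, where the $Z_j$ are a random subset of the data. Suppose that $\sup K_\lambda\le N$ and $P(f^2)\ge c_0V(f)$ on $\mathcal H$, where $c_0\in(0,1]$ may depend on $n$.

We use Lemma 6 of Rudi, Camoriano and Rosasco (2015), applied to the kernel $K_\lambda$. It gives an absolute constant $C$ with the following property. If $a,\delta\in(0,1)$ and $q\ge C(N/a)\log\{CN/(a\delta)\}$, then with probability at least $1-\delta$, every $f$ vanishing at all the $Z_j$ satisfies $P(f^2)\le3a\|f\|_\lambda^2$.

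Take $a=c_0/6$. Decompose $\eta_0=\eta^*+f$, where $\eta^*\in\mathcal H^*$ and $f\in\mathcal H_J$ is $J$-orthogonal to $\mathcal H^*$. Then $f(Z_j)=0$ for all $j$, so $V(f)\le\|f\|_\lambda^2/2$ on the above event. Consequently

$$\|f\|_\lambda^2\le2\lambda J(f)=2\lambda J(\eta_0,f)\le2b(\lambda)\|f\|_\lambda .$$

For $\mathcal H'=\mathcal H^*$ we thus have $\zeta\le\|z\|_\lambda+\|f\|_\lambda\le\|z\|_\lambda+2b(\lambda)$. Letting $\delta\to0$ slowly and applying Lemma 3 proves the following.

**Theorem 2.** *Suppose that $\sup K_\lambda\le N$, that $P(f^2)\ge c_0V(f)$ on $\mathcal H$, and that (3.3) holds. If $q/\{(N/c_0)\log(2N/c_0)\}\to\infty$, then the minimizer $\hat\eta^*$ in $\mathcal H^*$ exists w.h.p. and*

$$(V+\lambda J)(\hat\eta^*-\eta_0)=O_p(b^2(\lambda)+N/n_e).$$

### 3.4. Remarks

In a fixed model where $w(X)$ has finite variance, (2.4) gives $n_e\asymp n$. If also $N\asymp\lambda^{-1/r}$ with $r>1$, then (3.3) follows from $\lambda\to0$ and $n\lambda^{2/r}\to\infty$, and Theorem 1 with (2.2) returns (1.2).

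This bound on $N$ is a different hypothesis from A.3–A.5, and we do not claim that they imply it in every space. For a fixed spline model, Lemma 1 verifies it for every $r<4$. The lemma also supplies $N$ and $c_0$ when the dimension grows.

## 4. Sharp Rate Exponents

We now bound the error from below, simultaneously for all $\lambda$. The first assumption holds in every spline model with $T=n^{o(1)}$.

**Assumption B.2** The domain is $\mathcal X=[0,1]\times\mathcal X'$. Under $\rho$, the first coordinate $x_1$ is independent of the rest $x'$, and has a density between fixed positive constants. All smooth functions of $x_1$ belong to $\mathcal H$ and satisfy $J(f)\le C\int(f'')^2$. For each fixed $a>0$, B.1 holds at $\lambda=n^{-a}$ with $N=n^{a/4+o(1)}$.

**Assumption B.3** Changing $x_1$ changes $\eta_0$ by at most a constant $\beta$, and $J(\eta_0)\le n^{o(1)}$. For some fixed $p\in(1,2]$ and each fixed $a>0$, $b^2(n^{-a})=n^{-ap+o(1)}$.

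**Assumption B.4** $D/\log n\to\ell<1$, and $G(n^s)=n^{g(s)+o(1)}$ for $0\le s\le1-\ell$, where $g$ is strictly increasing and $g(1-\ell)=0$.

Since $G(y)/y$ is nonincreasing, $g$ is Lipschitz. Let $s_0\in(0,1-\ell)$ solve $s_0+g(s_0)=0$, and put $\kappa=2s_0$. Then $n_e=n^{\kappa+o(1)}$ by (1.3). Define the continuous increasing function

$$\gamma(s)=s-\kappa\ \ (s\le s_0),\qquad\gamma(s)=g(s)\ \ (s>s_0).$$

Put $s_1=\kappa/(4p+1)<s_0$, so that $\gamma(s_1)=-4ps_1$.

The argument rests on $\Delta(\lambda)=-\inf_hF_\lambda(h)$, the amount by which the criterion can be lowered from its value at $\eta_0$. We show that $\Delta(\lambda)$ is large, and that a function close to $\eta_0$ cannot lower the criterion by that much.

### 4.1. Decrease of the criterion

**Lemma 4.** *Under B.2–B.4, fix $s\in(0,1-\ell)$ and $\epsilon>0$. Then w.h.p. $\Delta(\lambda)\ge n^{\gamma(s)-\epsilon}$ for all $\lambda\le n^{-4s}$.*

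**Proof.** Fix $s'\in(s_0,1-\ell)$ with $s'\ge s$, and fix $\delta>0$ with $2\delta<s'+g(s')$. Put $y=n^{s'}$ and $\bar w(x)=w(0,x')$. Then $\bar w$ is within factors $e^{\pm\beta}$ of $w$.

*A level set of the weights.* In the integral defining $G(y)$, the region $w>n^{1+\delta}/y$ contributes at most $G(yn^{-\delta})=o(G(y))$. The region $w\le1/n$ contributes at most $y/n^2=o(G(y))$. The rest is covered by $O(\log n)$ sets $B=\{u<\bar w/n\le2u\}$ with $u\le Cn^\delta/y$. One of them has $yu\rho(B)\ge cG(y)/\log n$. For this set, $m=nP(B)\ge c\rho(B)/u$ satisfies

$$mu^2\ge\frac{cG(y)}{y\log n},\qquad m\ge\frac{c\,yG(y)}{n^{2\delta}\log n}\to\infty.\tag{4.1}$$

*Cells.* Divide the range of $x_1$ into $k=\lfloor n^s\rfloor$ equal cells. Let $M_j$ be the sum of $\bar w(X_i)/n$ over the observations in cell $j$, and call the cell light if $M_j\le n^{2\delta}/k$. Let $m_j$ be the number of observations in $B$ and in cell $j$ if that cell is light, and zero otherwise.

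Given the value of an observation $X_i\in B$, the expected $M_j$ of its cell is at most $2u+C/k\le Cn^\delta/k$. Its cell therefore fails to be light with probability at most $Cn^{-\delta}$. Hence $\sum m_j=m(1+o_p(1))$. The set $B$ depends only on $x'$, and the conditional density of $x_1$ given $x'$ lies between positive constants. Therefore $E\sum m_j^2\le m+Cm^2/k=o(m^2)$.

*Test functions.* On each of the first two thirds of cell $j$, place a rescaled copy of a fixed smooth bump with values in $[0,1]$, equal to one on the middle half of that third. Choose a combination $\phi_j$ of the two bumps, with larger coefficient of modulus one, such that $J(\eta_0,\phi_j)=0$. Put $\xi_j=(\hat\rho-\rho)(\phi_j)$.

We have $\psi(t)\le t^2$ on $[-1,1]$, $J(\sum c_j\phi_j)\le Ck^3\sum c_j^2$, and $\lambda\le k^{-4}$. For $|c_j|\le1$, (3.1) then gives

$$-F_\lambda\Big(\sum c_j\phi_j\Big)\ge\sum(c_j\xi_j-a_jc_j^2),\qquad a_j=C(M_j+1/k)\ge|\xi_j|.$$

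The choice $c_j=\xi_j/(2a_j)$ yields

$$\Delta(\lambda)\ge c\,kn^{-2\delta}\sum_{j\text{ light}}\xi_j^2.\tag{4.2}$$

*Size of the $\xi_j$.* Condition on the $x'$ coordinates and the cell labels of all observations. This fixes the $M_j$ and $m_j$, and makes the $\xi_j$ independent. Up to an additive constant, $\xi_j$ is the sum of the independent variables $Y_i=w_i\phi_j(X_i)/n$ over cell $j$.

Each $Y_i$ is bounded by $C\bar w(X_i)/n$. It vanishes with probability at least $c$, and has modulus at least $c\bar w(X_i)/n$ with probability at least $c$. Its variance is thus of the order of $\{\bar w(X_i)/n\}^2$. It follows that, conditionally, $E\xi_j^2\ge cm_ju^2$ and $E\xi_j^4\le C(E\xi_j^2)^2$.

By the Paley-Zygmund inequality, each event $\{\xi_j^2\ge cm_ju^2\}$ has conditional probability at least $c$. The sum of the indicators of these events, weighted by $m_j$, has conditional variance at most $\sum m_j^2=o_p(m^2)$. By Chebyshev's inequality, the sum in (4.2) is at least $cmu^2$ w.h.p.

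With (4.1), this gives $\Delta(\lambda)\ge n^{s-s'+g(s')-2\delta-o(1)}$. Take $s'=s$ if $s>s_0$, take $s'$ close to $s_0$ otherwise, and take $\delta$ small. ∎

### 4.2. Lower bounds

For any $h$, any $A\ge0$ and $0<\mu\le\lambda$, maximizing over the value of $J(h)$ gives

$$A\|h-\rho(h)\|_\mu-\tfrac\lambda2J(h)\le A\tilde V^{1/2}(h)+\frac{\mu A^2}{2\lambda}.\tag{4.3}$$

Let $h=\hat\eta_\lambda-\eta_0$, and let $\nu$ be a measure with $0\le\nu\le\hat\rho$ and mass $M\ge1/2$. The tangent inequality $e^{-h}\ge(1-h+\log M)/M$ gives

$$\hat\rho(1-e^{-h})-\rho(h)\le(\hat\rho-\nu)(1)+M-1-\log M+M^{-1}(\nu-\rho)(h-\rho(h)).$$

Since $M-1-\log M\le(M-1)^2$, (3.1) and (4.3) imply

$$\Delta(\lambda)\le(\hat\rho-\nu)(1)+(M-1)^2+\frac{\mu A^2}{2\lambda}+A\tilde V^{1/2}(h),\qquad A=2\|\nu-\rho\|_{\mu,*}+\frac\lambda\mu b(\mu).\tag{4.4}$$

Fix $\epsilon\in(0,s_1/2)$, and put $\lambda_+=n^{-4(s_1-\epsilon)}$ and $\lambda_-=n^{-4(1-\ell+\epsilon/2)}$. We treat three ranges of $\lambda$. All bounds below hold w.h.p., uniformly over the range in question.

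*The range $\lambda_-\le\lambda\le\lambda_+$.* This range is covered by finitely many intervals $[n^{-4(s+\epsilon)},n^{-4s}]$ with $s_1-\epsilon\le s\le1-\ell-\epsilon/2$. Fix one of them. Put $L=3/(p-1)\ge3$ and $\mu=n^{-4(s+L\epsilon)}$. Take $\nu=\hat\rho$ if $s\le s_0$, and $\nu=\hat\rho^{(y)}$ with $y=n^{s-\epsilon}$ otherwise.

By (2.5)–(2.7), the first two terms in (4.4) are $O_p(1/n_e)$ in the first case and $O_p(G(y))$ in the second. In both cases they are smaller than $n^{\gamma(s)}$ by a positive power of $n$, and in particular $M\ge1/2$. Lemma 2 gives

$$\|\nu-\rho\|_{\mu,*}^2=O_p\big(n^{\gamma(s)+(L+1)\epsilon+o(1)}\big),$$

and $\mu/\lambda\le n^{-4(L-1)\epsilon}$. Moreover $-4ps\le\gamma(s)+9\epsilon$ for $s\ge s_1-\epsilon$, so

$$(\lambda/\mu)b^2(\mu)\le n^{-4ps-12\epsilon+o(1)}\le n^{\gamma(s)-3\epsilon+o(1)}.$$

Since $L+1-4(L-1)\le-4$, these bounds give $\mu A^2/\lambda\le n^{\gamma(s)-2\epsilon}$, and hence $A^2\le n^{\gamma(s)+4L\epsilon}$.

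By Lemma 4, $\Delta(\lambda)\ge n^{\gamma(s)-\delta}$ for any fixed $\delta>0$. For small $\delta$, the last term of (4.4) must therefore be at least $\Delta(\lambda)/2$. Thus

$$\tilde V(h)\ge n^{\gamma(s)-5L\epsilon}\ge n^{-4ps_1-(5L+1)\epsilon}.\tag{4.5}$$

*The range $\lambda\le\lambda_-$.* We construct a function that is nonnegative on the sample but has negative $\rho$-mean. Let $S=\{i:w_i>e^{D-2}\}$ and $\delta=\epsilon/10$. Since $Ew_i=1$, Markov's inequality gives $|S|\le n^{1-\ell+\delta/2}$ and $\max w_i\le n^2$.

Divide the range of $x_1$ into $k=\lceil n^{1-\ell+\delta}\rceil$ equal cells. For each cell containing an observation indexed by $S$, take a rescaled nonnegative bump that equals one on the cell and is supported on it and its neighbors. The sum $\chi$ of these bumps satisfies $\rho(\chi)\le Cn^{-\delta/2}$ and $J(\chi)\le Ck^4$. The function

$$f=\eta_0+D-2+(2\log n+2)\chi$$

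has $f(X_i)\ge0$ for every $i$, $\rho(f)\le-1$, and $J(f)\le\bar J:=n^{4(1-\ell)+\epsilon/2}$.

For $a>0$, (3.1) gives $-F_\lambda(af)\ge a-\lambda a^2\bar J-\lambda J(\eta_0)/2$. The choice $a=1/(2\lambda\bar J)$ yields

$$\Delta(\lambda)\ge(\lambda_-/\lambda)\,n^{3\epsilon/2}/5 .$$

Apply (4.4) with $\mu=\lambda$ and $\nu=\hat\rho^{(y)}$, $y=n^{1-\ell-\epsilon/2}$. Its first two terms are $o_p(1)$. By (2.1) and Lemma 2 at $\lambda_-$, $A^2\le(\lambda_-/\lambda)n^{5\epsilon/4}$. It follows that $\tilde V(h)\ge1$.

*The range $\lambda\ge\lambda_+$.* Theorem 1 applies at $\lambda_+$, where $N/n_e=o(b^2(\lambda_+))$. Let $z_0$ represent $-\lambda_+J(\eta_0,\cdot)$ in the norm $\|\cdot\|_{\lambda_+}$, so that $\|z_0\|_{\lambda_+}=b(\lambda_+)$. Then $h_+=\hat\eta_{\lambda_+}-\eta_0$ is within $o_p(b(\lambda_+))$ of $z_0$ in this norm. Hence

$$\tfrac{\lambda_+}2\{J(\eta_0)-J(\hat\eta_{\lambda_+})\}=\langle z_0,h_+\rangle_{\lambda_+}-\tfrac{\lambda_+}2J(h_+)\ge b^2(\lambda_+)/3 .$$

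Adding the two inequalities that express the minimality of $\hat\eta_\lambda$ and $\hat\eta_{\lambda_+}$ shows that $J(\hat\eta_\lambda)\le J(\hat\eta_{\lambda_+})$. Put $\mu=\lambda_+n^{-\epsilon}$ and $A=n^\epsilon b(\mu)$. By (4.3),

$$b^2(\lambda_+)/3\le-\lambda_+J(\eta_0,h)-\tfrac{\lambda_+}2J(h)\le A\tilde V^{1/2}(h)+n^{-\epsilon}A^2/2 .$$

Here $A^2=\lambda_+^pn^{(2-p)\epsilon+o(1)}$. Since $p>1$, the last term is $o(b^2(\lambda_+))$. Therefore $\tilde V(h)\ge\lambda_+^pn^{-(2-p)\epsilon-o(1)}\ge n^{-4ps_1}$.

The last bound in (4.5) thus holds for all $\lambda$, and $\epsilon$ is arbitrary. In the other direction, (3.3) holds at $\lambda=n^{-4s_1}$, where Theorem 1 gives the upper bound $O_p(n^{-4ps_1+o(1)})$. We have proved the following.

**Theorem 3.** *Under B.2–B.4, $n_e=n^{\kappa+o(1)}$ and*

$$\inf_{\lambda>0}\tilde V(\hat\eta_\lambda-\eta_0)=n^{-4p\kappa/(4p+1)+o_p(1)},$$

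*the infimum being over all $\lambda$ for which a minimizer exists. The same holds with $V$ or $V+\lambda J$ in place of $\tilde V$. The exponent is attained at $\lambda=n^{-4\kappa/(4p+1)}$.*

### 4.3. Calculation of $\kappa$

The quantity $t^{-1}\log\rho(w^t)$ is the Rényi divergence of order $1+t$ of $\rho$ from $P$. The usual exponential tilting argument expresses $\kappa$ through these divergences.

**Lemma 5.** *Suppose that $\log\rho(w^t)/\log n\to\Lambda(t)$ on an open interval containing $[0,1]$, where $\Lambda$ is finite and differentiable and $\Lambda'(0)<1$. Then B.4 holds with $\ell=\Lambda'(0)$ and $g(s)=\min_{0\le t\le1}\{\Lambda(t)-t(1-s)\}$, and $\kappa$ is given by (1.5).*

**Proof.** Derivatives of convex functions converge wherever the limit is differentiable, so $D/\log n\to\Lambda'(0)$.

Let $t$ attain the minimum. Put $a=n^{s-1}w$, and let $Q$ be the probability measure proportional to $w^t\rho$. Then

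$$G(n^s)=\rho(w^t)\,n^{-t(1-s)}\,Q\{\min(a^{-t},a^{1-t})\},$$

and the last factor is at most one. Chernoff's bound gives $\log a/\log n\to\Lambda'(t)-(1-s)$ in $Q$-probability. This limit is zero if $0<t<1$, nonnegative if $t=0$, and nonpositive if $t=1$. In each case the last factor is $n^{-o(1)}$, which proves the formula for $g$.

The function $g$ is concave and nondecreasing, negative for $s<1-\ell$, and zero at $1-\ell$. It is therefore strictly increasing on $[0,1-\ell]$. Finally, $s+g(s)\le0$ if and only if $s\le\{t-\Lambda(t)\}/(1+t)$ for some $t\in[0,1]$. ∎

### 4.4. Smoothing parameter selection

The exponent $\kappa$ can be learned from a pilot fit, through the empirical effective sample size of Kong, Liu and Wong (1994). Let $\lambda_0$ satisfy the conditions of Theorem 1, and put

$$\hat n_e=n^2\Big/\sum_ie^{-2\hat\eta_{\lambda_0}(X_i)},\qquad\hat\lambda=\hat n_e^{-4/(4p+1)}.$$

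In a spline model satisfying B.4, with $T$ and $J(\eta_0)$ bounded by a power of $\log n$, one may take $\lambda_0=\exp(-\sqrt{\log n})$.

Theorem 1 gives $\max_i|(\hat\eta_{\lambda_0}-\eta_0)(X_i)|=o_p(1)$, so $1/\hat n_e=(1+o_p(1))\sum(w_i/n)^2$. By (4.1), this sum is at least $cmu^2\ge n^{g(s')-s'-o(1)}$ w.h.p., for any $s'$ slightly above $s_0$. For $y=n^{s_0-\delta}$, the chance that some $w_i$ exceeds $n/y$ is at most $yG(y)\to0$, so the sum is $O_p(y^{-2})$ by (2.6). Hence $\hat n_e=n^{\kappa+o_p(1)}$.

For each small $\epsilon>0$, then, $\hat\lambda$ lies w.h.p. between $\lambda'=n^{-4(s_1+\epsilon)}$ and $\lambda''=n^{-4(s_1-\epsilon)}$. The first two hypotheses of Lemma 3 hold w.h.p. at $\lambda'$, and hence at all larger $\lambda$. Throughout the interval, $\|z\|_\lambda\le\|\hat\rho-\rho\|_{\lambda',*}+b(\lambda'')$. Lemma 3 thus applies uniformly and bounds the squared error by $O_p(n^{-4p(s_1-\epsilon)+o(1)})$. With Theorem 3, this gives the following.

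**Corollary 1.** *Under B.2–B.4, with $p$ known and $\lambda_0$ as above, $V(\hat\eta_{\hat\lambda}-\eta_0)=n^{-4p\kappa/(4p+1)+o_p(1)}$.*

## 5. Loss of Consistency

We next examine the restriction $\ell<1$, without assuming B.4. Consider spline models in which changing any one coordinate changes $\eta_0$ by at most a constant $\beta$, and

$$d\to\infty,\qquad T=O(d),\qquad J(\eta_0)=O(d),\qquad D\ge cd.\tag{5.1}$$

The bounded differences inequality (McDiarmid (1989)) states that

$$\log\rho(w^t)\le tD+t^2\beta^2d/8\quad\text{for all real }t.\tag{5.2}$$

In particular $\tilde V(\eta_0)\le\beta^2d/4$. Fix $\epsilon\in(0,1)$.

Suppose $\log n\ge(1+\epsilon)D$. Then $d=O(\log n)$, and (2.4) and (5.2) with a small fixed $t$ give $n_e\ge n^c$. Theorem 1 at $\lambda=n_e^{-4/5}$ gives a polynomial rate.

Suppose instead that $\log n\le(1-\epsilon)D$, and put $f=\eta_0+(1-\epsilon/2)D$. By Markov's inequality, all $f(X_i)$ are nonnegative except with probability at most $e^{-\epsilon D/2}$. On the other hand $\rho(f)=-\epsilon D/2$, and $\rho(f\ge0)\le e^{-2c_1d}$ for some constant $c_1>0$ by (5.2). Hence $\hat\rho(1)=\hat\rho(f\ge0)\le e^{-c_1d}$ w.h.p.

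Evaluating (1.1) at positive multiples of $f$ shows that its minimum is at most $1-cd/\lambda$. Differentiation along the constants gives $n^{-1}\sum e^{-\hat\eta_\lambda(X_i)}=1$, so some $\hat\eta_\lambda(X_i)$ is nonnegative. For $\lambda\le1$, Lemma 1 allows $N=Cd\lambda^{-1/2}$, and (4.3) yields

$$cd/\lambda\le-\rho(\hat\eta_\lambda)-\tfrac\lambda2J(\hat\eta_\lambda)\le\{N\tilde V(\hat\eta_\lambda)\}^{1/2}+N/2 .$$

For $\lambda$ below a sufficiently small constant $\bar\lambda$, this forces $\tilde V(\hat\eta_\lambda)\ge cd\lambda^{-3/2}$, and hence $\tilde V(\hat\eta_\lambda-\eta_0)\ge d$.

Now let $\lambda\ge\bar\lambda$ and $h=\hat\eta_\lambda-\eta_0$, and suppose $V(h)\le d$. From $F_\lambda(h)\le0$ we get $J(\hat\eta_\lambda)\le J(\eta_0)+2d^{1/2}/\bar\lambda$, so $J(h)\le Cd$. From $\hat\rho(e^{-h})=1$ we get $\|h\|_\infty\ge c_1d$. By Lemma 1, for every $\mu\le1$,

$$c_1^2d^2\le Cd\mu^{-1/2}\{V(h)+C\mu d\}.$$

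A small fixed $\mu$ gives $V(h)\ge cd$. This proves the following.

**Theorem 4.** *Consider spline models satisfying (5.1), with $\eta_0$ of oscillation at most $\beta$ in each coordinate, and fix $\epsilon\in(0,1)$.*

(i) *If $\log n\ge(1+\epsilon)D$, then $V(\hat\eta_\lambda-\eta_0)=O_p(n^{-c})$ at $\lambda=n_e^{-4/5}$.*

(ii) *If $\log n\le(1-\epsilon)D$, then w.h.p. $V(\hat\eta_\lambda-\eta_0)\ge cd$ for every $\lambda$ at which a minimizer exists. For $\lambda\le\bar\lambda$, the same bound holds for $\tilde V$.*

## 6. Examples

In a fixed spline model $w$ is bounded, so $\Lambda=0$ and $\kappa=1$. Under B.3, Theorem 3 shows that the exponent $4p/(4p+1)$ obtained from (1.2) cannot be improved by any choice of $\lambda$. The two examples below lie outside the scope of (1.2).

### 6.1. Many interacting pairs

Let $\rho$ be uniform. Let $X$ consist of $d/2$ independent pairs, each with density proportional to $e^{a\phi}$ on $[0,1]^2$. Here $\phi\in W\otimes W$ is fixed, with $\int\phi=0$, $\int\phi^2=1$, and squared bias $b_\phi^2(\lambda)=\lambda^{p+o(1)}$ for some $p\in(1,2]$. By (2.2), this holds with $p=2$ when the coefficients of $\phi$ satisfy $0<\sum\tau_j^2\phi_j^2<\infty$.

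Fit the spline model with these $d/2$ interactions. Orthogonality of the pairs gives $b^2=(d/2)a^2b_\phi^2$.

Let $a\to0$ with $a=n^{-o(1)}$, and let $da^2/(4\log n)\to\ell\in(0,1)$. Then B.2 and B.3 hold. Each pair contributes $a^2\{t(1+t)/2+o(1)\}$ to $\log\rho(w^t)$, so $\Lambda(t)=\ell t(1+t)$. Formula (1.5) becomes

$$\kappa=\begin{cases}1-2\ell,&0<\ell\le1/4,\\[2pt]2(1-\sqrt\ell)^2,&1/4\le\ell<1.\end{cases}$$

A variance calculation would replace $n$ by $n/\rho(w)=n^{1-2\ell+o(1)}$ and give no convergence beyond $\ell=1/2$. That exponent is correct only up to $\ell=1/4$. A suitably tuned estimate converges at a polynomial rate for every $\ell<1$.

### 6.2. Normal components

Let $\mathcal X=[0,1]\times\mathbb R^k$ with $k$ fixed. The first coordinate has a fixed log density in $W$ with squared bias $\lambda^{p+o(1)}$, $p\in(1,2]$. It is independent of $x'\sim N(0,\Sigma)$, where $\Sigma$ is a correlation matrix with smallest eigenvalue $\sigma>0$.

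Take $\rho$ to be the product of the uniform density and $N(0,vI)$. Let $\mathcal H$ consist of the sums of a function of $x_1$ in $W$ and an unpenalized quadratic in $x'$, with $J(f)=\int(\partial_1^2f)^2dx_1$. The norms $V$ for different $v$ are equivalent on $\mathcal H$.

By orthogonality and (2.3), $K_\lambda(x)\le C\{\lambda^{-1/4}\log(e/\lambda)+|x'|^4\}$. Truncation at $|x'|=\log n$ verifies B.2, and B.3 is immediate.

Under $\rho$, $\log w=\frac12\sum_j(v/\sigma_j-1)U_j^2+O(1)$, where the $\sigma_j$ are the eigenvalues of $\Sigma$ and the $U_j$ are independent standard normal. If $v\le\sigma$, then $w$ is bounded; set $t_*=\infty$. Otherwise $\rho(w>u)=u^{-t_*+o(1)}$ as $u\to\infty$, with $t_*=\sigma/(v-\sigma)$. Since $G(y)=(y/n)\int_0^{n/y}\rho(w>u)du$, B.4 holds with $\ell=0$ and $g(s)=-\min(1,t_*)(1-s)$. Therefore

$$\kappa=\min(1,\,2\sigma/v).$$

Matching the normal marginals, as is customary, means $v=1$. For $k=2$, correlation $0.9$ and $p=2$, the smallest error over $\lambda$ is then $n^{-8/45+o_p(1)}$. With $v\le0.2$ it is $n^{-8/9+o_p(1)}$.

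## 7. Summary and Discussion

Under a bound on the kernel and condition (3.3), the rates of Gu, Jeon and Lin (2013) extend to growing dimension and to weights of infinite variance, with $n_e$ in place of $n$. Under B.2–B.4 the resulting exponent is exact over all values of $\lambda$.

Theorem 3 does not resolve factors of order $n^{o(1)}$, and it excludes $p=1$. The lower bounds concern the minimizer in $\mathcal H$. Throughout, $\rho$ and the weights $\theta$ are nonrandom, so a $\rho$ estimated from the same sample is not covered.

The lower bounds are properties of criterion (1.1) and are not minimax bounds for density estimation. They do not apply to methods that fit one conditional density at a time, such as that of Dong and Wang (2022). Within (1.1), they suggest choosing $\rho$ to make $n_e$ large. Section 6.2 shows that this can do better than matching the marginals by a power of $n$.

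## References

Bach, F. (2026). Regularized variational and spectral log-density-ratio estimation in the Gaussian location model. arXiv:2607.01895.

Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* **132**, 579-612.

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099-1135.

Dong, H. and Wang, Y. (2022). Nonparametric neighborhood selection in graphical models. *J. Mach. Learn. Res.* **23** (317), 1-36.

Gu, C., Jeon, Y. and Lin, Y. (2013). Nonparametric density estimation in high-dimensions. *Statist. Sinica* **23**, 1131-1153.

Jeon, Y. and Lin, Y. (2006). An effective method for high-dimensional log-density ANOVA estimation, with application to nonparametric graphical model building. *Statist. Sinica* **16**, 353-374.

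Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.* **8**, 350-367.

Kong, A., Liu, J. S. and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.* **89**, 278-288.

Lee, H., Pabbaraju, C., Sevekari, A. and Risteski, A. (2022). Pitfalls of Gaussians as a noise distribution in NCE. arXiv:2210.00189.

Liu, R.-R., Fan, J., Shi, L. and Guo, Z.-C. (2026). Unbounded density ratio estimation and its application to covariate shift adaptation. arXiv:2603.29725.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. In *Proceedings of the 32nd Conference on Learning Theory*.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148-188. Cambridge University Press.

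Mollenhauer, M., Mücke, N., Meunier, D. and Gretton, A. (2025). Regularized least squares learning with heavy-tailed noise is minimax optimal. arXiv:2505.14214.

Nguyen, X., Wainwright, M. J. and Jordan, M. I. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inform. Theory* **56**, 5847-5861.

Rudi, A., Camoriano, R. and Rosasco, L. (2015). Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems* **28**. arXiv:1507.04717.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10**, 795-810.
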